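\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Ch}{\mathcal C}
\newcommand{\Ma}{\mathcal M}
\newcommand{\Ex}{\mathbb E}

\title{\LARGE\bf A Logarithmic Period Is Necessary and Sufficient for Robustly Scalable Memoryless Vision-Based Control of Triangulated 3D Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how vision-based 3D formation control scales with the depth $N$ of an acyclic triangulated sensing graph. Three leaders hold a triangle, and each single-integrator follower measures only bearings and distance ratios of three neighbors in its own frame. The target has bounded edges, separated agents and uniformly nondegenerate tetrahedra. We give a memoryless law, driven by a common clock of period $O(\log N)$, that converges from every initial configuration of the followers. Near the target it has overshoot $O(N^2)$ and time constant $O(N\log N)$, and it tracks slow maneuvers. These bounds hold for all time-varying actuator gain matrices between fixed positive bounds. The period is optimal in order: a regular memoryless law of bounded gain that tolerates such gain errors of any fixed size, with polynomial overshoot and nearly linear time constant, needs period $\Omega(\log N)$. Finally, if the depth is at most proportional to the extent of the formation, well-conditioned time-invariant laws, including the bispherical law, amplify leader motion exponentially for all but an exponentially small fraction of their constant gains.
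\end{abstract}

\section{Introduction}
Coordinate-free formation control lets a team form a shape without global positioning or aligned frames \cite{oh}. Much recent work has aimed at global convergence under directed sensing. Orthogonal error variables were used for this purpose in \cite{liu}. Bipolar coordinates reduced the followers' sensing to bearings and ratios of distances in the plane \cite{bipolar}, and Mirzaeedodangeh, Mehdifar and Dimarogonas \cite{source} carried this approach to 3D with bispherical coordinates. Other results include a globally exponentially stable planar angle-based law \cite{li}, local stability tests for directed distance-based laws \cite{theran}, and almost global planar control on connected graphs \cite{zhao}.

The designs in \cite{liu,bipolar,source,li} are cascades, so their stability arguments apply to any number of agents. However, these arguments do not control how transients and disturbances grow along the cascade. This growth decides whether a large team can use the law, and whether it can maneuver, a problem left open in \cite{source}.

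Such questions belong to string stability \cite{swaroop} and leader-to-formation stability \cite{tanner}. The classical obstructions concern loops with two integrators \cite{seiler,middleton}. Related limits are known for noisy lattices \cite{bamieh} and for lateral platoon control with onboard sensing \cite{lateral}. Single integrators that measure displacements in a common frame are string stable for constant gains. A vision-based follower is in a worse position. If its neighbors lag behind a translation by different amounts, it sees a rotated or rescaled triangle. All later agents copy this false rotation, and a long lever turns it into a larger translation.

In this work we show that periodic feedback breaks this loop, and we determine the order of the period required. Consider uniformly nondegenerate triangulated formations of depth $N$ and extent $D$.
\begin{enumerate}
\item If a bounded number of groups take turns on a common clock of period $O(\log N)$, a memoryless vision-based law gives global convergence and, near the target, polynomial amplification and a nearly linear time constant (Theorem~\ref{thm:upper}).
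\item If a regular memoryless law of bounded gain and period $P$ has overshoot $M$ and time constant $\Theta$ for all time-varying gain errors of a fixed size, then $\Theta(1+\ln M)^3\ge ce^{-CP}\max(D^2,N^{5/4})$ (Theorem~\ref{thm:lower}). Hence the logarithmic period is necessary.
\item If $N=O(D)$, well-conditioned time-invariant laws are exponentially string unstable even for typical constant gains. Common linear agent dynamics or compensators with a pole at the origin do not change this (Theorem~\ref{thm:typical}).
\end{enumerate}

Several ingredients are known. Periodic feedback can outperform time-invariant feedback in decentralized and robust control \cite{am,kpt}. Stop-and-go schedules were used for range-only sensing in \cite{cao}, and a sequential start for collision avoidance in \cite{li}. The extension \eqref{eq:normal} of a triangle map to space comes from computer graphics \cite{sumner}. The proof of Theorem~\ref{thm:typical} uses a variant of the Mahler measure, and rank-one averaging with fractional moments as in \cite{aizenman}.

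\section{Problem Formulation}
Consider $n$ agents with positions $p_i\in\mathbb R^3$ and a target configuration $p^*$. Agent $l$ senses a set $\Nb_l$ of neighbors. We use the graphs of \cite{source}.

\begin{assumption}\label{as:graph}
For every $l$, $\Nb_l\subseteq\{1,\dots,l-1\}$ and $|\Nb_l|=\min(l-1,3)$. If $i<j$ both belong to $\Nb_l$, then $i\in\Nb_j$.
\end{assumption}

We treat agents $1,2,3$ as \emph{leaders} and the others as \emph{followers}. To compare formations of different sizes, we fix $\varrho>0$ and $\beta\ge2$.

\begin{assumption}\label{as:shape}
In $p^*$, all edges have length at most $1$, any two agents are at least $\varrho$ apart, and each tetrahedron $\Nb_l\cup\{l\}$, $l\ge4$, has volume at least $\varrho$.
\end{assumption}

Unless stated otherwise, $c,C$ and their indexed versions denote positive constants that depend only on $\varrho$ and $\beta$. The followers obey
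\begin{equation}\label{eq:dyn}
\dot p_l=\Gamma_l(t)u_l+d_l(t),\qquad \beta^{-1}I\preceq\Gamma_l(t)\preceq\beta I,
\end{equation}
where the symmetric gain $\Gamma_l$ and the disturbance $d_l$ are measurable and unknown.

Bearings and distance ratios determine the vectors $p_j-p_l$, $j\in\Nb_l$, up to a common positive factor. A memoryless law $u_l=f_l(t,p)$ is \emph{vision-based} if it depends only on $t$ and these data, commutes with rotations, and vanishes at $p^*$. It is \emph{regular} if it is measurable in $t$, is $C^1$ near $p^*$ uniformly in $t$, and the matrices $B_{lj}(t):=-\partial f_l/\partial p_j(t,p^*)$ satisfy the gain bound
\begin{equation}\label{eq:gain}
\textstyle\sum_j\|B_{lj}(t)\|\le\beta .
\end{equation}
Such a law vanishes on all translated, rotated and rescaled copies of $p^*$. Therefore
\begin{equation}\label{eq:inv}
\textstyle\sum_jB_{lj}(t)(a+Sp_j^*)=0,\qquad a\in\mathbb R^3,\ S\in\mathcal S,
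\end{equation}
where $\mathcal S$ consists of the sums of a scalar matrix and a skew-symmetric matrix. Any unit vector is mapped to any other by some $S\in\mathcal S$ of norm one, namely $v\mapsto v\cos\theta+(\hat a\times v)\sin\theta$ for a suitable angle $\theta$ and unit axis $\hat a$.

Let $e(t):=\max_l\|p_l(t)-p_l^*\|$ and $0<\varepsilon\le1/2$. A law has \emph{overshoot $M$ and time constant $\Theta$ at tolerance $\varepsilon$} if, with the leaders at their targets and $d_l=0$,
\begin{equation}\label{eq:perf}
e(t)\le Me^{-t/\Theta}e(0),\qquad t\ge0,
\end{equation}
for all gains with $\|\Gamma_l(t)-I\|\le\varepsilon$ and all sufficiently small $e(0)$. The objective is global convergence with $M$ polynomial and $\Theta$ nearly linear in the depth, which we define next.

\section{Geometry of Triangulated Formations}
\subsection{Chains and Cuts}
Let $\pi(l):=\max\Nb_l$. The \emph{chain} $\Ch(z)$ of a follower $z$ is the set of followers among $z,\pi(z),\pi^2(z),\dots$. Put $h_z:=|\Ch(z)|$ and $D_z:=\|p_z^*-p_1^*\|$, and put $h_j:=0$ for leaders. The \emph{depth} and the \emph{extent} are
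\[
N:=\max_{z\ge4}h_z,\qquad D:=\max_{z\ge4}D_z .
\]
Let $Q$ be one plus the largest number of agents that sense the same agent. Assumption~\ref{as:shape} gives $Q\le C$.

For fixed $z$ and $m\in\Ch(z)$, write $U_m:=\{j\in\Ch(z):j\ge m\}$. Define the \emph{level} $\ell_j:=(p_j^*-p_1^*)^\top(p_z^*-p_1^*)/D_z$. For $1\le a<D_z$, let $m(a)$ be the largest $m\in\Ch(z)$ with $\ell_m\le a$.

\begin{lemma}\label{lem:chain}
Under Assumptions~\ref{as:graph} and~\ref{as:shape}:
\begin{enumerate}
\item[(i)] $\Nb_l\subseteq U_m\cup\Nb_m$ for $l\in U_m$. In particular, the agents of $\Ch(z)$ sense only each other and the leaders.
\item[(ii)] $0<h_l-h_j<Q$ for every follower $l$ and $j\in\Nb_l$.
\item[(iii)] $a-1<\ell_{m(a)}\le a$, and $m(a)$ has the lowest level in $U_{m(a)}$. If $a\ge4$, then $\Nb_{m(a)}\subseteq U_{m(a-3)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assumption~\ref{as:graph} gives $\Nb_l\subseteq\{\pi(l)\}\cup\Nb_{\pi(l)}$, and the smallest agent of a chain has neighbors $1,2,3$. Induction gives (i). By (i), an agent $j\in\Nb_l$ is sensed by all $h_l-h_j$ agents $m>j$ of $\Ch(l)$, which gives (ii).

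The smallest agent of $\Ch(z)$ has level at most $1$, and consecutive levels differ by at most $1$. This gives the first part of (iii). Let $a\ge4$ and $j\in\Nb_{m(a)}$. Then $\ell_j>2$, so $j$ is a follower. The chain agents with index in $[j,m(a)]$ equal or sense $j$, so their levels exceed $a-3$. Hence $m(a-3)<j$.
\end{proof}

\subsection{Desired Position of a Follower}
Let $\Nb_l=\{i,j,k\}$, $a=p_j-p_i$ and $b=p_k-p_i$. Define
\begin{equation}\label{eq:normal}
\nu:=\frac{a\times b}{\|a\times b\|^{1/2}},\qquad \rho_l:=(\|a\|^2+\|b\|^2)^{1/2},
\end{equation}
with $\nu=0$ if $a\times b=0$. Let $A_l(p)$ be the matrix that maps the target values $(a^*,b^*,\nu^*)$ to $(a,b,\nu)$, and set
\begin{equation}\label{eq:F}
F_l(p):=p_i+A_l(p)(p_l^*-p_i^*).
\end{equation}
The map $F_l$ commutes with translations, rotations and positive scalings. There is $c_0$ such that $F_l$ is $C$-Lipschitz and $c\le\rho_l\le C$ while the three neighbors are within $c_0$ of their targets. Since also $\|F_l-p_i\|\le C\rho_l$, every $p$ satisfies
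\begin{equation}\label{eq:Fgrowth}
\|F_l(p)-p_l^*\|\le C\max_{j\in\Nb_l}\|p_j-p_j^*\|.
\end{equation}
Iterating \eqref{eq:Fgrowth} loses a factor $C^N$. The next lemma does better, because the distortion of a triangle contracts from one face to the next.

\begin{lemma}\label{lem:static}
Let $q_j=p_j^*$ for the leaders. If $\|q_m-F_m(q)\|\le r\le c/N$ for all $m\in\Ch(l)$, then $\|q_l-p_l^*\|\le CN^2r$.
\end{lemma}
\begin{proof}
List $\Ch(l)$ as $m_1<m_2<\cdots$. Let $\Pi_i$ be the direction plane of the target triangle $\Nb_{m_i}$, and let $A^i:=A_{m_i}(q)$, so that $A^1=I$. The triangle $\Nb_{m_{i+1}}$ is a face of $\Nb_{m_i}\cup\{m_i\}$ containing $m_i$. Hence
\begin{equation}\label{eq:face}
\|(A^{i+1}-A^i)|_{\Pi_{i+1}}\|\le Cr,
\end{equation}
and the sine of the angle between $\Pi_i$ and $\Pi_{i+1}$ is at least $c$.

Let $s_1\ge s_2$ be the singular values of $A^i|_{\Pi_i}$, and let $\Delta_i:=s_1-s_2$. Suppose that $\|A^i-I\|\le1/4$. In an orthonormal basis with $\hat e_1,\hat e_2\in\Pi_i$, \eqref{eq:normal} gives
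\[
(A^i)^\top A^i=\operatorname{diag}(s_1^2,s_2^2,s_1s_2).
\]
The unit normal of $\Pi_{i+1}$ has squared component at least $c$ along $\hat e_1$ or $\hat e_2$. Every unit $v\in\Pi_{i+1}$ then has squared component at most $1-c$ along that vector. In the first case $\|A^iv\|^2\le s_1^2-cs_1\Delta_i$, and in the second $\|A^iv\|^2\ge s_2^2+cs_2\Delta_i$. In both cases $s_2\le\|A^iv\|\le s_1$. With \eqref{eq:face}, we obtain
\[
\Delta_{i+1}\le(1-c)\Delta_i+Cr .
\]
Thus $\Delta_i\le Cr$, and $A^i$ is within $Cr$ of a positive multiple of a rotation. The extension \eqref{eq:normal} from $\Pi_{i+1}$ reproduces such a matrix exactly, and it is Lipschitz on maps within $1/2$ of the inclusion. So \eqref{eq:face} gives $\|A^{i+1}-A^i\|\le Cr$. By induction, $\|A^i-I\|\le CNr\le1/4$ for all $i$.

Finally, $q_{m_{i+1}}-q_{m_i}$ is within $r$ of $A^{i+1}(p^*_{m_{i+1}}-p^*_{m_i})$. Summing over $i$ proves the claim.
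\end{proof}

\subsection{Growth of Weights along a Chain}
The following lemma expresses the lever effect. It is used for the lower bound.

\begin{lemma}\label{lem:weights}
Let $0<\lambda\le1$, and let $\omega_j\ge0$ be weights on $\Ch(z)$ with $\omega_z=1$ and sum $\Omega$. Put $\mu_m:=\sum_{j\in U_m}\omega_j(p_j^*-p_m^*)$. Suppose that
\begin{equation}\label{eq:lever}
\textstyle\lambda\|\mu_m\|\le\sum_{j\in\Nb_m}\omega_j
\end{equation}
for every $m\in\Ch(z)$ that senses no leader. Then
\[
1+\ln\Omega\ge c\max(\lambda^{1/2}D_z,\ \lambda^{4/5}h_z).
\]
\end{lemma}
\begin{proof}
\textbf{Extent:} For $1\le i\le(D_z-4)/3$, let $b_i$ be the weight of $\Nb_{m(D_z-3i)}$, and let $b_0:=\omega_z$. The $i$-th set has levels in $(D_z-3i-2,D_z-3i+1]$, so the sets are disjoint. Projecting $\mu_m$ on the direction $p_z^*-p_1^*$ and using Lemma~\ref{lem:chain}(iii), we get
\[
\textstyle b_i\ge\lambda\sum_{i'<i}(i-i')b_{i'} .
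\]
Let $L=\lceil2\lambda^{-1/2}\rceil$. By induction on $k\ge1$, the sum of $b_i$ over $(2k-1)L<i\le2kL$ is at least $(\lambda L^2)^k\ge4^k$, as long as these indices are in range. This gives the first bound.

\textbf{Depth:} Renumber the chain as $0,1,\dots,h_z-1$, starting from $z$. Let $\Omega_i:=\omega_0+\dots+\omega_i$, and let $o_i:=p_i^*+\mu_i/\Omega_i$ be the centroid of these weights. Then
\begin{align*}
\mu_{i+1}-\mu_i&=\Omega_i(p_i^*-p_{i+1}^*),\\
o_{i+1}-o_i&=(\Omega_{i+1}^{-1}-\Omega_i^{-1})\mu_{i+1}.
\end{align*}
Take $q=\lceil\lambda^{-1/5}\rceil$ and $L=K^2q^4$, where $K\ge Q$ is a large integer constant. It suffices to show that $\Omega_i$ doubles every $L+Q$ steps.

Suppose that it does not, and normalize so that $1\le\Omega_i\le2$ on these steps. By \eqref{eq:lever} and Lemma~\ref{lem:chain}(ii), the sum of $\|\mu_i\|$ over the first $L$ steps is at most $Q/\lambda\le qL$. Split them into $Kq$ runs of length $Kq^3$. On some run, $\sum\|\mu_i\|\le3Kq^4$ and $\Omega_i$ increases by at most $3/(Kq)$.

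Any $q^2$ consecutive indices of this run include one with $\|\mu_i\|\le3Kq^2$. Since $\|\mu_{i+1}-\mu_i\|\le2$, we have $\|\mu_i\|\le5Kq^2$ on the whole run. Hence $o_i$ moves by at most $15q$. At least half of the run has $\|\mu_i\|\le6q$. Thus $Kq^3/2$ agents lie in a ball of radius $21q$, which contradicts Assumption~\ref{as:shape} for large $K$.
\end{proof}

\section{Proposed Controller}
\subsection{Proposed Control Law}
Divide time into slots $[iT,(i+1)T)$ of length $T:=C_0\ln(2N)$. Let $\chi_l(t)=1$ in the slots with $i\equiv h_l\pmod Q$, and $\chi_l(t)=0$ otherwise. We propose
\begin{equation}\label{eq:law}
u_l=\kappa\,\chi_l(t)\,\frac{F_l(p)-p_l}{\rho_l(p)},\qquad l\ge4,
\end{equation}
with $u_l=0$ if $\rho_l=0$. The constant $\kappa=\kappa(\varrho)>0$ is chosen so that \eqref{eq:gain} holds. The law has period $QT=O(\log N)$. It is vision-based, because the quotient is homogeneous of degree zero in the relative positions and commutes with rotations. By Lemma~\ref{lem:chain}(ii), no follower is active together with a follower that it senses.

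\subsection{Stability Analysis}
A \emph{maneuver} is a Lipschitz reference $p_l^\circ(t)=a(t)+\sigma(t)R(t)p_l^*$ with $R(t)\in\mathrm{SO}(3)$ and $\beta^{-1}\le\sigma(t)\le\beta$. The followers do not know it.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:graph} and~\ref{as:shape} hold, and let $C_0=C_0(\varrho,\beta)$ be sufficiently large. For all gains in \eqref{eq:dyn}, the law \eqref{eq:law} has the following properties.
\begin{enumerate}
\item[(i)] If the leaders rest at their targets and $d_l=0$, then for all initial positions of the followers,
\[
e(t)\le2^{-(t-t_0)/(QT)},\qquad t\ge t_0,
\]
where $t_0=CN\big(N+\ln(1+e(0))\big)$.
\item[(ii)] Let a maneuver have $\|\dot p_l^\circ\|\le\delta$ for all $l$, let the leaders stay within $\delta$ of it, and let $\|d_l\|\le\delta$. Put $e^\circ:=\max_l\|p_l-p_l^\circ\|$. If $e^\circ(0)+T\delta\le c/N^2$, then for all $t\ge0$,
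\[
e^\circ(t)\le CN^2\big(e^{-t/(CNT)}e^\circ(0)+T\delta\big).
\]
\end{enumerate}
In particular, \eqref{eq:perf} holds with $M=CN^2$ and $\Theta=CN\ln(2N)$.
\end{theorem}
\begin{proof}
The $k$-th slot of follower $l$, $k\in\mathbb Z$, ends at $t_l^k:=(h_l+kQ+1)T$. Set $p(t):=p(0)$ for $t<0$. Define $q_l^k:=p_l(t_l^k)$ for followers and $q_j^k:=p_j^*$ for leaders. By Lemma~\ref{lem:chain}(ii), the $k$-th slot of $l$ lies between the $k$-th and $(k+1)$-th slots of each follower in $\Nb_l$. The last slot $k$ that $l$ has completed at time $t$ satisfies
\begin{equation}\label{eq:k}
k\ge(t/T-N-1)/Q-1 .
\end{equation}

Consider the $k$-th slot of $l$, starting at $t'\ge0$. Suppose that $\|d_l\|\le\delta'$ and that, for $j\in\Nb_l$, the points $p_j(t)$ and $q_j^k$ are within $\delta'$ of each other and within $c_0$ of $p_j^*$. Then $y:=p_l-F_l(q^k)$ obeys $\dot y=-\kappa\Gamma_ly/\rho_l+O(\delta')$. So, during the slot,
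\begin{equation}\label{eq:slot}
\|y(t)\|\le e^{-c(t-t')}\|y(t')\|+C\delta' .
\end{equation}

\textbf{(i):} In each slot, an active agent solves a linear equation with fixed neighbors. Solutions therefore exist and are unique. The error $\|p_l-p_l^*\|$ cannot increase while it exceeds $\beta^2\|F_l-p_l^*\|$. By \eqref{eq:Fgrowth} and induction on $h_l$, we get $e(t)\le X:=C^Ne(0)$ for all $t$.

Let $e_l^k:=\|q_l^k-p_l^*\|$. If $k\ge0$ and $e_j^k\le c_0$ on $\Nb_l$, then \eqref{eq:Fgrowth} and \eqref{eq:slot} give
\[
e_l^k\le e^{-cT}e_l^{k-1}+C\max_{j\in\Nb_l}e_j^k ,
\]
and we may assume $e^{-cT}\le1/4$. Let $K=\lceil C_1(1+\ln(1+X)/T)\rceil$. We claim that $e_l^k\le c_02^{-(k-Kh_l)}$ for $k\ge Kh_l$. If this holds on $\Nb_l$, then for $k\ge k_0:=K(h_l-1)$,
\[
e_l^k\le e^{-cT(k-k_0)}X+2Cc_02^{-(k-k_0)} .
\]
For large $C_1$, this proves the claim for $l$. Now \eqref{eq:k} and \eqref{eq:slot} give (i), since $NKT\le CN(N+\ln(1+e(0)))$.

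\textbf{(ii):} Pass to the coordinates $\sigma^{-1}R^\top(p_l-a)$. The law keeps its form, and the gains become $\sigma^{-1}R^\top\Gamma_lR$. The velocity field of the moving frame acts as an extra disturbance. This field is affine and has norm at most $\delta$ at the vertices of every reference tetrahedron, so it is $O(\delta)$ near these vertices. After changing constants, we may thus assume $p^\circ=p^*$.

We work up to the first time at which $e(t)=c_0$, and claim that
\begin{equation}\label{eq:res}
\|q_l^k-F_l(q^k)\|\le r_k:=C_2\big(2^{-\max(k,0)}e(0)+T\delta\big).
\end{equation}
If $t_l^k\le0$, then $k<0$ and \eqref{eq:res} follows from \eqref{eq:Fgrowth}. For the other slots we use induction on $t_l^k$. Lemma~\ref{lem:static} and $r_{k-1}\le2r_k$ show that $q_l^{k-1}$ and $q_j^k$, $j\in\Nb_l$, are within $CN^2r_k$ of their targets. An idle follower drifts by at most $CT\delta$ between its slots. Hence \eqref{eq:slot} applies with $\delta'=CT\delta$ and $\|y(t')\|\le CN^2r_k$, and gives
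\[
\|q_l^k-F_l(q^k)\|\le CN^2e^{-cT}r_k+CT\delta .
\]
The constants here do not depend on $C_0$ or $C_2$. Taking these two large proves \eqref{eq:res}.

The same estimates give $\|p_l(t)-p_l^*\|\le CN^2r_k$, where $k$ is the last completed slot of $l$. By the smallness hypothesis this is less than $c_0$, so it holds for all time. Finally, \eqref{eq:k} gives $\max(k,0)\ge k/N\ge t/(QNT)-3$.
\end{proof}

\begin{remark}
Unlike the law of \cite{source}, \eqref{eq:law} needs a common clock, and its design uses $N$ and $h_l \bmod Q$. No measurements are communicated. We do not claim collision avoidance or bounded speed far from the target.
\end{remark}

\section{Necessity of the Logarithmic Period}
\subsection{Periodic Laws}
The next result covers all regular periodic laws. They need not take turns, and they may signal shape errors to later agents through their motion.

\begin{theorem}\label{thm:lower}
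Let Assumptions~\ref{as:graph} and~\ref{as:shape} hold. If a regular memoryless vision-based law of period $P$ has overshoot $M$ and time constant $\Theta$ at tolerance $\varepsilon$, then
\begin{equation}\label{eq:lower}
\Theta\,(1+\ln M)^3\ge c\,\varepsilon^5e^{-22\beta P}\max(D^2,N^{5/4}).
\end{equation}
\end{theorem}
\begin{proof}
The plan is to construct random gain errors that turn the motion of each agent into a displacement of later agents, and then to apply Lemma~\ref{lem:weights}.

Replacing a short period by a multiple in $[1/\beta,2/\beta]$ changes only $c$. So assume $\beta P\ge1$, and put $\Lambda:=e^{\beta P}$. Fix a follower $z$. Indices range over $\Ch(z)$, and the leaders have zero error.

The bound \eqref{eq:perf} passes to the linearization. It therefore holds for every solution of
\begin{equation}\label{eq:incl}
\dot x_l=u_l+w_l,\quad u_l=-\textstyle\sum_jB_{lj}x_j,\quad\|w_l\|\le\varepsilon\|u_l\|.
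\end{equation}
Indeed, $w_l=(\Gamma_l-I)u_l$, where $\Gamma_l-I$ is a multiple of a reflection or of $I$, of norm at most $\varepsilon$. Solutions of $\dot x=-B_{zz}x$ decay no faster than $e^{-\beta t}$, so $\beta\Theta\ge1$. Define
\begin{gather*}
\eta=\frac{\varepsilon}{16\Lambda^3},\quad \eta'=\frac{\eta}{2400\Lambda^3},\quad K=\frac{4704\Lambda}{\eta},\\
\Theta'=\Theta(1+\ln M),\qquad \lambda=\frac{\eta'}{4\beta\Theta'(1+K)^4}.
\end{gather*}
Then $c\varepsilon^5\Lambda^{-22}/\Theta'\le\lambda\le1$.

\textbf{Step 1 (weights):} Fix a unit vector $\hat a$ and put $\omega_z=1$. In decreasing order of the index, define weights $\omega_j$ and $P$-periodic functions $\phi_j$ by
\begin{gather}
\omega_j=\frac\lambda P\sum_{l>j}J_{lj}\ \ (j\ne z),\quad J_{lj}:=\int_0^P\!\|\phi_l\|\|B_{lj}\|\,dt,\label{eq:omega}\\
\dot\phi_j=\textstyle\sum_{l\ge j}B_{lj}^\top\phi_l-\omega_j\hat a.\label{eq:adj}
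\end{gather}
The periodic solution exists because $\dot x=-B_{jj}x$ is exponentially stable.

Let $m$ sense no leader. Choose $S\in\mathcal S$ of norm one with $\hat a^\top S\mu_m=\|\mu_m\|$, and put $v_j=S(p_j^*-p_m^*)$. Average \eqref{eq:adj} over a period, multiply by $v_j^\top$, and sum over $j\in U_m$. By \eqref{eq:inv} and Lemma~\ref{lem:chain}(i),
\[
\|\mu_m\|=-\frac1P\int_0^P\sum_{l\in U_m}\sum_{j\in\Nb_m}\phi_l^\top B_{lj}v_j\,dt .
\]
Since $\|v_j\|\le1$ on $\Nb_m$, the weights satisfy \eqref{eq:lever}.

\textbf{Step 2 (gain errors):} Let $\Phi_i(\theta)$ be the transition matrix of $\dot x=-B_{ii}x$ from time $0$ to $\theta$. For $|\theta|\le P$, it and its inverse have norm at most $\Lambda$. Call $[kP,(k+1)P)$ the $k$-th window. For each agent $i$ and each $k\ge0$, draw an independent label $\zeta_{ik}$ uniformly from the seven vectors $0,\pm\hat e_1,\pm\hat e_2,\pm\hat e_3$. At time $(k+1)P+\theta$, $-P\le\theta<0$, put $b_i=\Phi_i(\theta)\zeta_{ik}$ and
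\begin{equation}\label{eq:w}
w_i=\|u_i\|\Big(\eta\,b_i\mathbf 1_{\{\phi_i^\top b_i\ge0\}}+\eta'\frac{\phi_i}{\|\phi_i\|}\Big),
\end{equation}
where $0/0:=0$. The resulting equation is Lipschitz in $x$, and
\[
\|w_i\|\le2\eta\Lambda\|u_i\|\le\varepsilon\|u_i\|,\quad \phi_i^\top w_i\ge\eta'\|\phi_i\|\|u_i\|.
\]
Start all agents at $x_j(0)=\hat a$, or all at $-\hat a$, so that $\sum_j\phi_j(0)^\top x_j(0)\ge0$. By \eqref{eq:perf}, the quantities
\[
V_i:=\Ex\int_0^\infty\!\|u_i\|\,dt,\qquad Y_l:=\Ex\int_0^\infty\!\|\phi_l\|\|u_l\|\,dt
\]
are finite.

\textbf{Step 3 (motion while $\phi_l$ is large):} We claim that
\begin{equation}\label{eq:overlap}
\textstyle\sum_{i\le l}J_{li}V_i\le(1+K)^4Y_l .
\end{equation}
Fix a follower $i\in\Nb_l\cup\{l\}$. Since $\|B_{li}\|\le\Lambda\sum_{s=1}^3\|B_{li}\Phi_i\hat e_s\|$, some basis vector $\hat e$ satisfies
\begin{equation}\label{eq:dir}
\int_0^P\|\phi_l\|\,\|B_{li}\Phi_i\hat e\|\,d\theta\ge\frac{J_{li}}{3\Lambda}.
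\end{equation}
Fix $k$. Let $x^\pm$ be the trajectories obtained by overwriting $\zeta_{ik}$ with $\pm\hat e$ and $\zeta_{i,k+1}$ with $0$. The trajectories $x,x^+,x^-$ agree until time $kP$, and their components with index below $i$ agree at all times. Let $v,v^+,v^-$ be their integrals of $\|u_i\|$ over window $k$. Let $\bar v_j$ be the integral of $\|u_j^+\|+\|u_j^-\|$ over windows $k$ and $k+1$.

The difference $y=x^+-x^-$ obeys $\dot y_i=-B_{ii}y_i+w_i^+-w_i^-$. In window $k$ we thus have $\|y_i\|\le2\eta\Lambda^2(v^++v^-)$. Since $\beta P\le\Lambda$, the integral of $\|u_i^+-u_i^-\|$ over that window is at most $(v^++v^-)/8$. The same argument, applied to $x$ and $x^\pm$, gives $v^\pm\ge7v/9$. Hence
\[
\int_{kP}^{(k+1)P}\!\!\min(\|u_i^+\|,\|u_i^-\|)\,dt\ge\tfrac7{16}(v^++v^-)\ge\tfrac v2 .
\]
At each time in window $k$, the indicator in \eqref{eq:w} equals one for at least one of $x^\pm$. Variation of constants therefore gives, for $0\le\theta\le P$,
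\[
y_i((k+1)P+\theta)=g\,\Phi_i(\theta)\hat e+\tilde y(\theta),
\]
with a scalar $g\ge\eta v/2$ and $\|\tilde y\|\le\eta'\Lambda^2\bar v_i$. In window $k+1$ we also have
\[
B_{li}y_i=u_l^--u_l^+-\textstyle\sum_{j>i}B_{lj}y_j,\qquad\|y_j\|\le2\bar v_j .
\]
Take norms, multiply by $\|\phi_l\|$ and integrate over window $k+1$. By \eqref{eq:dir},
\begin{multline*}
\frac{\eta}{6\Lambda}J_{li}v\le\int_{(k+1)P}^{(k+2)P}\|\phi_l\|(\|u_l^+\|+\|u_l^-\|)\,dt\\
+\eta'\Lambda^2J_{li}\bar v_i+2\sum_{j>i}J_{lj}\bar v_j .
\end{multline*}
Each of $x^\pm$ is distributed as $x$ conditioned on an event of probability $1/49$. Taking expectations and summing over $k$ yields
\[
\frac{\eta}{6\Lambda}J_{li}V_i\le98Y_l+196\eta'\Lambda^2J_{li}V_i+392\sum_{j>i}J_{lj}V_j .
\]
The middle term is at most half of the left side. Hence $J_{li}V_i\le K(Y_l+\sum_{j>i}J_{lj}V_j)$. There are at most four such indices $i$, and downward induction gives \eqref{eq:overlap}.

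\textbf{Step 4 (balance):} Since $x_j\to0$ and $\|\dot x_j\|\le2\|u_j\|$, we have $1\le\sup_t\|x_j\|\le2\int\|u_j\|$. Splitting the time axis at $\Theta\ln M$ and using \eqref{eq:perf}, we get $\Ex\int\|x_j\|\le2\Theta'V_j$. Also $\int\|x_z\|\le M\Theta$.

By \eqref{eq:incl} and \eqref{eq:adj}, the derivative of $\sum_j\phi_j^\top x_j$ is $\sum_j(\phi_j^\top w_j-\omega_j\hat a^\top x_j)$. Integrating, and then using \eqref{eq:overlap} and \eqref{eq:omega}, we obtain
\[
M\Theta+2\Theta'\sum_{j\ne z}\omega_jV_j\ge\eta'\sum_lY_l\ge4\Theta'\sum_{j\ne z}\omega_jV_j .
\]
Since $V_j\ge1/2$, the total weight is at most $1+M$. Lemma~\ref{lem:weights} now gives
\[
\lambda\max(D_z^2,h_z^{5/4})\le C(1+\ln M)^2 .
\]
As $z$ was arbitrary, \eqref{eq:lower} follows.
\end{proof}

\begin{corollary}\label{cor}
Fix $\varrho,\beta,\varepsilon$ and $a\ge3$. Call a regular memoryless vision-based law \emph{robustly scalable} if it achieves $M\le N^a$ and $\Theta\le N^{6/5}$ at tolerance $\varepsilon$. For every formation satisfying Assumptions~\ref{as:graph} and~\ref{as:shape} with $N$ sufficiently large, the infimum of the periods of robustly scalable laws lies between $c\ln N$ and $C\ln N$.
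\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Theorem~\ref{thm:lower} gives $e^{22\beta P}\ge c\varepsilon^5N^{1/20}(1+a\ln N)^{-3}$.
\end{proof}

If $N=O(D)$, the exponent $6/5$ can be replaced by any number in $(1,2)$, with $c$ depending on that number.

\subsection{Time-Invariant Laws with Typical Gains}
Theorem~\ref{thm:lower} uses worst-case time-varying gains. Time-invariant laws already fail for typical constant gains. Give each follower an orthonormal basis $\hat e_{l1},\hat e_{l2},\hat e_{l3}$, and let $\Gamma_l=\sum_i\gamma_{li}\hat e_{li}\hat e_{li}^\top$. Consider the linearized loop
\begin{equation}\label{eq:W}
W(s)x_l=-\Gamma_l\textstyle\sum_jB_{lj}x_j .
\end{equation}
Here $W$ is nonconstant, holomorphic near $0$ and real on the real axis, with $W(0)=0$. Single integrators have $W(s)=s$. Other choices describe common delays, PI compensators, or double integrators with PD feedback of the formation errors. Let $H(s)$ be the transfer matrix from a common translation of the leaders to a follower $z$ with $D_z=D$.

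\begin{theorem}\label{thm:typical}
Let Assumptions~\ref{as:graph} and~\ref{as:shape} hold with $N\le\beta D$. Take a regular time-invariant vision-based law with $\|B_{ll}^{-1}\|\le\beta$ for all followers. Let the $\gamma_{li}\in[\beta^{-1},\beta]$ be independent, with densities at most $\beta$. Then, with probability at least $1-Ce^{-cD}$,
\[
\sup_{\operatorname{Re}s>0}\|H(s)\|\ge e^{cD},
\]
where $c,C$ depend only on $\varrho,\beta$ and $W$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
For large enough $\beta$, Theorem~\ref{thm:typical} covers the follower law of \cite{source}. The basis is then the bispherical basis $\hat\xi_l,\hat\eta_l,\hat\varphi_l$ at the target, the $\gamma_{li}$ are the three design gains, and
\[
B_{ll}=a_l^{-1}(\cosh\eta_l^*-\cos\xi_l^*)\operatorname{diag}(1,1,1/\sin\xi_l^*),
\]
where $2a_l$ is the focal distance. In contrast, the displacement-based loop $\dot x_l=\Gamma_l(x_{\pi(l)}-x_l)$ has $\|H(s)\|\le1$ on $\operatorname{Re}s>0$ for all constant gains.
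\end{remark}

\section{Example}
Consider the helix of regular unit tetrahedra, with $\Nb_l=\{l-3,l-2,l-1\}$. It advances by $1/\sqrt{10}$ per agent, so $N=n-3$ and $D\ge(n-1)/\sqrt{10}$. All three theorems apply. Here $Q=4$, so four groups take turns, and
\[
F_l=\tfrac13(p_{l-3}+p_{l-2}+p_{l-1})\pm2\cdot3^{-3/4}\nu,
\]
with the sign fixed by the handedness of the helix. The bispherical law amplifies small leader motions by at least $e^{cn}$ for most gains. The law \eqref{eq:law}, with the same sensors and edges, amplifies them by $O(n^2\log n)$ for all gains in \eqref{eq:dyn}.

\section{Conclusion}
On uniformly nondegenerate triangulated formations, letting the followers take turns gives global convergence, polynomial local error amplification and tracking of slow maneuvers from vision alone. Among regular memoryless laws, a period of order $\log N$ is necessary and sufficient for robust scalability in the sense of Corollary~\ref{cor}. It remains open whether this period is also necessary when the gains are constant, and whether memory can replace the common clock.

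\appendices
\section{Proof of Theorem~\ref{thm:typical}}
We use the following result \cite[Theorem 1.2]{rv}. If independent real random variables $X_i$ have densities at most $K$, and $\sum a_i^2=1$, then $\sum a_iX_i$ has density at most $\sqrt2K$.

\textbf{Step 1 (reduction):} Restrict the loop to $\Ch(z)$. Call a pair $\alpha=(l,i)$ a \emph{channel}, and write all matrices in the bases $\hat e_\alpha$. Put $\tau_\alpha=1/\gamma_\alpha$. These variables have densities at most $\beta^3$. Let $B$ be the block triangular matrix $(B_{lj})$ on $\Ch(z)$, and let
\[
G(w):=(w\operatorname{diag}(\tau_\alpha)+B)^{-1}.
\]
For $|w|\le r_0:=1/(4\beta^2)$, this inverse exists and its diagonal blocks have norm at most $2\beta$. The matrix $G^0:=G(0)$ does not depend on the gains. By \eqref{eq:inv}, the response to a leader translation $\hat a$ is $x(w)=G(w)B(\hat a,\dots,\hat a)$, evaluated at $w=W(s)$.

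Write $W(s)=as^m+O(s^{m+1})$ with $a\ne0$. Choose a small real $r$ with the sign of $a$ and $|r|\le r_0/2$. Every $w$ in the open disc with diameter $[0,r]$ equals $W(s)$ for some $s$ with $\operatorname{Re}s>0$. For $m=1$, this follows from $s=w/a+O(w^2)$ and $|w|^2<r\operatorname{Re}w$. For $m\ge2$, take $s=(w/a)^{1/m}(1+o(1))$. It therefore suffices to bound the maximum of $\|x_z\|$ on the boundary of this disc from below.

\textbf{Step 2 (a multiplicative mean):} Let $L\ge10$ be a large constant, chosen last. Until then, $c$ and $C$ do not depend on $L$. For rational $g$, define
\[
\ln\Ma(g):=\int_{\mathbb R}\ln\Big|g\Big(\frac{r\,\mathrm iy}{1+\mathrm iy}\Big)\Big|\,\frac{L\,dy}{\pi(1+L^2y^2)} .
\]
Then $\Ma$ is multiplicative, $\Ma(w)=|r|/(L+1)$, and $\Ma(g)$ is at most the supremum of $|g|$ on the boundary circle. Let $g$ be a quotient of real polynomials of degree at most $d$, whose denominator has no zero in $|w|\le r_0$. We claim that
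\begin{equation}\label{eq:mahler}
\Ma(g)\ge e^{-3d/L}\big(|g(0)|+|rg'(0)|/L\big).
\end{equation}

Write $g(r\zeta/(1+\zeta))=Z(\zeta)/\prod_{i=1}^d(1+a_i\zeta)$, where $Z$ is a real polynomial and $|a_i-1|\le1/2$. By Poisson's formula, the geometric mean of $|\zeta-\zeta_0|$ over $\zeta=\mathrm iy$ is
\[
\big((L^{-1}+|\operatorname{Re}\zeta_0|)^2+(\operatorname{Im}\zeta_0)^2\big)^{1/2}.
\]
So the geometric mean of each real linear or irreducible quadratic factor $f$ of $Z$ is at least $[f]:=|f(0)|+|f'(0)|/L$. Since $[\,\cdot\,]$ is submultiplicative, the mean of $Z$ is at least $[Z]$. The denominator has mean $\prod|1+a_i/L|\le e^{3d/(2L)}$. Finally, $|g(0)|+|rg'(0)|/L\le(1+3d/(2L))[Z]$. This proves \eqref{eq:mahler}.

\textbf{Step 3 (levers):} Let $\alpha$ be a channel of an agent $l\in U_m$. Choose $S\in\mathcal S$ of norm one that maps $p_l^*-p_m^*$ to $\|p_l^*-p_m^*\|\hat e_\alpha$. Put $v_j=S(p_j^*-p_m^*)$ on $U_m$ and $v_j=0$ elsewhere. By \eqref{eq:inv} and Lemma~\ref{lem:chain}(i), $Bv$ has entries of size at most $\beta$. It is supported on the set $\mathcal K_m$ of channels of those agents in $U_m$ that lie within distance $2$ of $p_m^*$. Since $|\mathcal K_m|\le C$ and $v=G^0Bv$,
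\begin{equation}\label{eq:green}
\max_{\alpha'\in\mathcal K_m}|G^0_{\alpha\alpha'}|\ge c\|p_l^*-p_m^*\| .
\end{equation}

Let $k=\lfloor(D-1)/(4L)\rfloor$ and $a_b=D-4Lb$. Starting from any channel $\alpha_0$ of $z$, we choose $\alpha_b\in\mathcal K_{m(a_b)}$ for $b=1,\dots,k$ as follows. Apply \eqref{eq:green} to $\alpha_{b-1}$ with $m=m(a_{b-1}-L-3i)$, $0\le i\le L/3$. By Lemma~\ref{lem:chain}(iii), this yields at least $L/3$ channels on distinct agents. Apply \eqref{eq:green} to each of them with $m=m(a_b)$. By the pigeonhole principle, there are $\alpha_b$ and a set $I_b$ of at least $cL$ of these channels such that
\begin{equation}\label{eq:two}
|G^0_{\alpha_{b-1}\alpha}G^0_{\alpha\alpha_b}|\ge cL^2,\qquad\alpha\in I_b .
\end{equation}
The agents of $I_b$ differ in level from those of $\alpha_b$ and $\alpha_{b-1}$. By triangularity, their indices lie strictly between these two. None of these choices depends on the gains. Take $\hat a=\hat e_{\alpha_k}$.

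\textbf{Step 4 (averaging):} Let $X_0=x_{\alpha_0}$. For $b\ge1$, let $X_b$ be $x_{\alpha_b}$ with $\tau_{\alpha_b}$ replaced by $1$. Let $g_b$ be $G_{\alpha_{b-1}\alpha_b}$ with $\tau_{\alpha_b}$ replaced by $1$, and also $\tau_{\alpha_{b-1}}$ if $b\ge2$. With $\delta=\tau_{\alpha_b}-1$, the Sherman--Morrison formula gives
\[
X_{b-1}=\tilde X-wg_bX_b\,\psi(\delta),\qquad\psi(\delta)=\frac{\delta}{1+\delta w\tilde G},
\]
where $\tilde X$ and $\tilde G$ do not depend on $\delta$, and $|\delta w\tilde G|\le1/2$. Thus $|\psi(\delta)-\psi(\delta')|\ge\frac49|\delta-\delta'|$, and so $\Ex_\delta|A-\psi(\delta)|^{-1/2}\le C$ for every complex $A$. Jensen's inequality and Fubini's theorem give
\[
\Ex_\delta\,\Ma(X_{b-1})^{-1/2}\le C\,\Ma(wg_bX_b)^{-1/2}.
\]

Let $N_b$ be the number of chain agents from that of $\alpha_b$ to that of $\alpha_{b-1}$. Only these agents enter $g_b$. By Cramer's rule and \eqref{eq:mahler},
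\[
\Ma(wg_b)\ge cL^{-2}e^{-9N_b/L}|g_b'(0)| .
\]
Now $g_b'(0)$ is affine in the $\tau_\alpha$, $\alpha\in I_b$, with coefficients $-G^0_{\alpha_{b-1}\alpha}G^0_{\alpha\alpha_b}$. By \eqref{eq:two} and \cite{rv}, its density, given all other gains, is at most $CL^{-5/2}$. Hence the conditional mean of $|g_b'(0)|^{-1/2}$ is at most $CL^{-5/4}$. Since $X_b$ does not depend on these $\tau_\alpha$,
\[
\Ex\,\Ma(X_{b-1})^{-1/2}\le CL^{-1/4}e^{5N_b/L}\,\Ex\,\Ma(X_b)^{-1/2}.
\]
As $X_k(0)=1$, \eqref{eq:mahler} gives $\Ma(X_k)\ge e^{-9N/L}$. Also $\sum_bN_b\le2N$. If $D\ge16L$, then $k\ge D/(8L)$ and $N/L\le8\beta k$. Therefore
\[
\Ex\,\Ma(X_0)^{-1/2}\le\big(CL^{-1/4}e^{120\beta}\big)^k\le e^{-k}
\]
for large $L$. By Markov's inequality, $\Ma(X_0)\ge e^k$ with probability at least $1-e^{-k/2}$. The case $D<16L$ is absorbed in the constant $C$ of the theorem. \hfill$\blacksquare$

\end{document}
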